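\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tol}{\mathtt{tol}}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}

\title{Drift in MAGPIE: a quadratic speed-up over rPIE\\ from grids inside one scanning region}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
MAGPIE solves ptychographic phase retrieval with a multigrid cycle that never leaves the current scanning region. We ask whether so local a hierarchy can change how the number of sweeps grows with the number $N$ of scans, and we show that it can. Take almost any probe of uniform intensity on a square aperture, any object close to a generic periodic one, and a sufficiently large regularization constant. Then MAGPIE, linearized at the solution, halves the error in $\Theta(\sqrt N)$ shuffled sweeps. On the same data rPIE needs $\Theta(N)$ sweeps, whatever its regularization constant. No preconditioner confined to a scanning region improves on $\sqrt N$. The gain comes from a drift of the phase error, which we identify through a finite-dimensional least-squares problem. The same mechanism separates rPIE from ePIE for almost every probe. It also yields an explicit regularization vector that attains $\sqrt N$ for all uniformly nondegenerate objects.
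\end{abstract}

\noindent\textbf{Keywords:} phase retrieval $\cdot$ ptychography $\cdot$ multigrid optimization $\cdot$ random reshuffling $\cdot$ homogenization

\section{Introduction}

Ptychography recovers a complex object from the diffraction intensities of $N$ overlapping illuminated regions. The solvers PIE, ePIE and rPIE~\cite{PIE,ePIE,rPIE} correct one region at a time, and a \emph{sweep} visits all regions once in random order. A diffraction pattern says nothing about the overall phase of its region, so these phases must be reconciled through the overlaps. Standard projection methods therefore slow down on large scans. Marchesini et al.~\cite{Marchesini} documented this and countered it with an extra solve that couples all the regions.

Multigrid is the classical remedy for such a slowdown, and Wu Fung and Di~\cite{FungDi} applied it to the whole object. The solver MAGPIE of Zhang, Li and Di~\cite{MAGPIE} is built differently. It runs a separate cycle inside each scanning region, with transfer weights made from the probe, and it clearly outperforms rPIE in experiments. The analysis in~\cite{MAGPIE} shows that a two-grid correction is a descent direction for a quadratic surrogate. Later work treats unknown probes~\cite{blind} and studies why coarse corrections are reliable under subsampling~\cite{Di}. We know of no convergence rate for MAGPIE. For the single-grid methods, Melnyk~\cite{Melnyk1,Melnyk2} proved stationarity results for PIE and ePIE with decaying steps and left rPIE open. Local linear convergence of alternating projections follows from a spectral gap~\cite{CFL}.

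The design of MAGPIE raises a question. \emph{Its coarsest grid is one scanning region. Can such a hierarchy change the order of the number of sweeps in $N$?} Multigrid intuition says no, since the slow errors vary over the whole object and none of the grids can represent them.

In this paper we prove that the answer is yes, and we determine the largest possible gain. The table lists the number of shuffled sweeps that the linearized iteration needs to halve the error, for noiseless data.
\begin{center}
\begin{tabular}{llll}
\hline
Probe & Object & $\Theta(N)$ sweeps & $\Theta(\sqrt N)$ sweeps\\
\hline
generic, uniform intensity & near generic periodic & rPIE, every $\alpha$ & MAGPIE, $\alpha$ large\\
generic & near generic periodic & ePIE & rPIE, $\alpha$ just below $1$\\
any & uniformly nondegenerate & ePIE & PIE with \eqref{eq:utilt}\\
\hline
\end{tabular}
\end{center}
Here $\alpha$ is the regularization constant. In the first two rows the algorithms are the published ones, without modification. In all three rows the asymptotic contraction factor of the faster method stays bounded away from one as $N\to\infty$.

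The mechanism is transport. The ePIE update conserves the mean phase error, so this error can only diffuse. The transfer weights of MAGPIE break the conservation law. A phase ramp then changes the phase at a uniform rate, which is to say that it travels, and it crosses the object in about $\sqrt N$ sweeps.

That asymmetry can beat diffusion is known in other settings, such as nonreversible Markov chains~\cite{DHN}. The closest precedent is the theorem of Hao and Barooah~\cite{HaoBarooah} that suitably chosen asymmetric weights give lattice consensus a size-independent rate; see~\cite{OT} for a diffusive lower bound when the average is conserved. Those results concern scalar averaging with nonnegative weights that one is free to design. Our iteration is a randomly ordered product of matrices with entries of both signs, that is, a block Kaczmarz method with a mismatched adjoint~\cite{LRS}. Its asymmetry is dictated by the algorithm, and we must show both that it produces a drift and that the iteration remains stable. For this we borrow correctors and the div--curl argument from homogenization~\cite{BLP,Murat}.

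Section~\ref{sec:prelim} sets up the algorithms and their linearization. Section~\ref{sec:drift} gives the lower bounds and a general criterion for drift. Section~\ref{sec:magpie} applies the criterion to MAGPIE and to the PIE family. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{2D ptychographic phase retrieval}

Let $m$ be a power of two and let $W=\{0,\dots,m-1\}^2$ be the scanning window. Its aligned $2\times2$ squares are called \emph{bins}. The \emph{aperture} $S\subset W$ is a square made of bins, of side $a\le m/2$, so that the intensities are sampled without aliasing. A \emph{probe} is a vector $Q\in\CC^W$ with support $S$ and $\|Q\|_\infty=1$. It is \emph{flat-top} if $|Q|=1$ on $S$.

The scan step $s$ is a power of two with $2\le s<a$. For example, $m=128$, $a=64$ and $s=32$ or $16$ give apertures that overlap by $50\%$ or $75\%$. The scans are indexed by $\Lambda=\{0,\dots,n-1\}^2$, so $N=n^2$. We keep $m$, $S$ and $s$ fixed and let $n$ grow.

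The object $z^*$ is defined on the illuminated set $\Omega=\bigcup_{k\in\Lambda}(S+sk)$. Pixels outside $\Omega$ affect neither the data nor the corrections below, and we discard them. For $x\in W$ put $(P_kz)(x)=z(x+sk)$, read as zero outside $\Omega$. With the unitary DFT $\F$ on $W$, the data are $d_k=|\F(Q\odot P_kz^*)|^2$. The $k$-th misfit and its gradient are
\[
\Phi_k(\xi)=\tfrac12\big\||\F(Q\odot\xi)|-\sqrt{d_k}\big\|^2,\qquad
\nabla\Phi_k(\xi)=\overline Q\odot\big(Q\odot\xi-\mathcal R_k(\xi)\big),
\]
where $\mathcal R_k(\xi)=\F^{-1}\big(\sqrt{d_k}\odot\exp(\ii\arg\F(Q\odot\xi))\big)$ is the revised exit wave. Gradients and transposes refer to the real inner product $\langle f,g\rangle=\re\sum\overline fg$.

\subsection{The PIE family and MAGPIE}

Every method in this paper visits the regions in a fresh uniformly random order in each sweep. At region $k$ it applies
\begin{equation}\label{eq:update}
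z\leftarrow z-P_k^\top Bg,\qquad g=\nabla\Phi_k(P_kz),
\end{equation}
with a fixed real $W\times W$ matrix $B$. Since $g$ is supported on $S$, only the columns of $B$ indexed by $S$ matter.

The PIE family has $B=\diag(u+|Q|^2)^{-1}$ for a regularization vector $u\ge0$. The choice $u=\alpha(1-|Q|^2)$ is rPIE. The case $\alpha=1$, where $B=I$, is the object update of ePIE.

MAGPIE uses the rPIE vector $u$ and attaches coarse data to each dyadic block $U\subseteq W$. We take the full depth, as recommended in~\cite{MAGPIE}, so that the coarsest block is $W$. Let $\av$ denote the mean over the four children $U'$ of $U$. The transfer rules of~\cite[Section~4]{MAGPIE} read
\begin{gather*}
Q_U=\av Q_{U'},\qquad w_U=\av|Q_{U'}|^2,\qquad c_U=|Q_U|^2/w_U,\qquad u_U=c_U\av u_{U'},\\
z_U=\av\big(|Q_{U'}|^2z_{U'}\big)/w_U,\qquad
\mathcal R_U=Q_U\av\big(\overline{Q_{U'}}\,\mathcal R_{U'}\big)/w_U .
\end{gather*}
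If $w_U=0$, one sets $z_U=\mathcal R_U=0$ and $c_U=1$, following~\cite[Appendix~A.2]{blind}. When discussing MAGPIE we assume that $Q_U\ne0$ for every block that meets $S$. This holds for almost every flat-top probe.

The cycle passes the correction of each block to its children and then takes one proximal step there. Put $g_U=\overline{Q_U}(Q_Uz_U-\mathcal R_U)$, and let $-\Delta_U$ be the total correction of $z_U$. Substitution gives
\begin{equation}\label{eq:recursion}
g_U=c_U\av g_{U'},\qquad
\Delta_U=\frac{g_U+u_U\Delta_{U^+}}{u_U+|Q_U|^2},
\end{equation}
where $U^+$ is the parent of $U$ and $\Delta_{W^+}=0$. Thus MAGPIE has the form~\eqref{eq:update}, with $(Bg)(x)=\Delta_{\{x\}}$.

\subsection{Linearization and sweep count}

Suppose that no entry of any $\F(Q\odot P_kz^*)$ vanishes, and let $\theta_k$ be its argument. The derivative of $|\F(Q\odot\cdot)|$ at $P_kz^*$ is
\[
A_k\xi=\re\big(\exp(-\ii\theta_k)\odot\F(Q\odot\xi)\big),\qquad \|A_k\|\le1 .
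\]
To first order, the error $e=z-z^*$ therefore evolves by
\begin{equation}\label{eq:linear}
e\leftarrow e-P_k^\top BA_k^\top A_kP_ke .
\end{equation}
The global phase direction is $v=\ii z^*$, and $v_k=P_kv$ satisfies $A_kv_k=0$. We measure errors by $[e]=\min_{t\in\R}\|e-tv\|$.

\begin{definition}[Sweep count]
Let $e^{(j)}$ be the result of $j$ sweeps of~\eqref{eq:linear}. For $0<\tol\le\frac12$, the sweep count $\tau_N(\tol)$ is the least $t$ such that $\E[e^{(j)}]^2\le\tol^2\,[e^{(0)}]^2$ for all $j\ge t$ and all $e^{(0)}$. Here $\E[e]^2$ is the mean of $[e]^2$.
\end{definition}

We call $z^*$ \emph{$\kappa$-nondegenerate} if the maps $A_k$ are defined and, for all $k$ and $\xi$,
\begin{equation}\label{eq:H}
\kappa\le|z^*|\le\kappa^{-1},\qquad
\|A_k\xi\|\ge\kappa\min_{t\in\R}\|\xi-tv_k\|_{\ell^2(S)} .
\end{equation}

To speak of generic objects uniformly in $N$, we fix an arbitrary integer $p\ge1$. A function on $\Z^2$ is \emph{periodic} if it has period $ps$ in both directions. For a periodic object $z^\#$ we define $A_k^\#$ and $v^\#$ as above, for all $k\in\Z^2$ and without truncation to $\Omega$.

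\begin{definition}[Regular pair]
The pair $(Q,z^\#)$ is regular if three conditions hold for every $k$. No entry of $\F(Q\odot P_kz^\#)$ vanishes. The kernel of $A_k^\#$ on $\CC^S$ has real dimension one. The aperture $S+sk$ shares with each of its four neighbors a pixel where $z^\#\ne0$.
\end{definition}

If $(Q,z^\#)$ is regular and $z^\#$ has no zeros, then by continuity of singular values there are $\kappa,\delta>0$, independent of $N$, such that every $z^*$ with $\|z^*-z^\#\|_\infty\le\delta$ is $\kappa$-nondegenerate.

\section{Diffusion and Drift}\label{sec:drift}

Throughout, $c$ and $C$ are positive constants that do not depend on $N$ or $\tol$.

\subsection{Bounds on the sweep count}

\begin{proposition}[Diffusive scaling]\label{prop:diffusive}
Let $z^*$ be $\kappa$-nondegenerate and let $N$ be large. For $B=I$,
\[
cN\log(1/\tol)\le\tau_N(\tol)\le CN\log(1/\tol).
\]
The lower bound holds uniformly for $B=\gamma I$ with $0<\gamma\le2$.
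\end{proposition}

\begin{proposition}[Finite speed]\label{prop:speed}
Let $z^*$ be $\kappa$-nondegenerate and let $N$ be large. Then $\tau_N(\tol)\ge c\sqrt N$ for every $B$, with $c$ independent of $B$.
\end{proposition}

Both statements are proved in Appendix~\ref{app:lower}. The second holds because a random order rarely carries information across many regions in one sweep.

\subsection{The tilt vector}

We now consider preconditioners of the form
\begin{equation}\label{eq:expansion}
B=I+\epsilon K+O(\epsilon^2),\qquad \epsilon\downarrow0 .
\end{equation}
The average effect of shuffling is described by one matrix. Put $G_{kl}=A_kP_kP_l^\top A_l^\top$ and
\begin{equation}\label{eq:Gamma}
\Gamma_{kl}=\sum_{j\ge0}\frac{(-1)^j}{(j+1)!}
\sum_{\substack{k=k_0,k_1,\dots,k_j=l\\ \text{distinct}}}G_{k_0k_1}\cdots G_{k_{j-1}k_j},
\end{equation}
with indices in $\Lambda$. The term $j=0$ is the identity. Let $\Gamma^\#$ be the same series for $z^\#$, with indices in $\Z^2$. By Lemma~\ref{lem:sweep}, it is symmetric and positive definite on $p$-periodic sequences. Write $\Pi=\{0,\dots,p-1\}^2$.

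\begin{definition}[Tilt vector]\label{def:tilt}
Let $(Q,z^\#)$ be regular. For $b\in\R^2$ and periodic $\chi:\Z^2\to\CC$, set
\[
y_k=A_k^\#\Big(K^\top P_kv^\#+P_k\big((b\cdot x)v^\#+\chi\big)\Big).
\]
This sequence is $p$-periodic because $A_k^\#P_kv^\#=0$. The tilt vector $b(K)$ is the $b$-component of a minimizer of
\begin{equation}\label{eq:cell}
\sum_{k\in\Pi}\langle y_k,(\Gamma^\#y)_k\rangle .
\end{equation}
\end{definition}

Informally, $\exp(\epsilon b\cdot x)(v+\epsilon\chi)$ replaces $v$ as the functional that a sweep conserves on average.

\begin{proposition}[Well-definedness]\label{prop:tilt}
The vector $b(K)$ is unique and linear in $K$, and $b(\diag(\beta\cdot x+t))=-\beta$ for $\beta\in\R^2$ and $t\in\R$. On the set of pairs $(Q,z^\#)$ with no vanishing Fourier coefficient, $b$ is a quotient of real-analytic functions of $(Q,z^\#,K)$, whose denominator is nonzero at regular pairs.
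\end{proposition}

The proof is in Appendix~\ref{app:tilt}. Our main tool is the following theorem.

\begin{theorem}[Drift criterion]\label{thm:drift}
Let $(Q,z^\#)$ be regular, let $z^\#$ have no zeros, and let $B$ satisfy~\eqref{eq:expansion}. Suppose that both components of $b(K)$ are nonzero. Then there are $\epsilon_0,\delta,c,C>0$ such that, whenever $N^{-1/2}\le\epsilon\le\epsilon_0$ and $\|z^*-z^\#\|_\infty\le\delta$,
\begin{equation}\label{eq:rate}
\E[e^{(j)}]^2\le C\exp\big(C\epsilon\sqrt N\big)\,(1-c\epsilon^2)^j\,[e^{(0)}]^2\qquad(j\ge0).
\end{equation}
In particular, $\tau_N(\tol)\le C\big(\epsilon^{-1}\sqrt N+\epsilon^{-2}\log(1/\tol)\big)$.
\end{theorem}

Appendix~\ref{app:drift} contains the proof. We measure the error with the weight $\exp(\epsilon b\cdot x)$, for which the Poincar\'e constant does not depend on $N$. The energy balance of a sweep then contains one term of indefinite sign that is as large as the dissipation. The normal equations of~\eqref{eq:cell} cancel its expectation to leading order.

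The bound carries over to the nonlinear iteration. Put $\dist(z)=\min_\vartheta\|z-\exp(\ii\vartheta)z^*\|$.

\begin{corollary}[Local convergence]\label{cor:nonlinear}
In the setting of Theorem~\ref{thm:drift}, fix $N$, $\epsilon$, $z^*$ and $\eta\in(0,1)$. If $\dist(z^{(0)})$ is small enough, then with probability at least $1-\eta$ the sweeps of~\eqref{eq:update} satisfy
\[
\dist(z^{(j)})^2\le C\eta^{-1}\exp\big(C\epsilon\sqrt N\big)(1-c\epsilon^2/2)^j\dist(z^{(0)})^2\qquad\text{for all }j .
\]
\end{corollary}

\section{MAGPIE}\label{sec:magpie}

\subsection{Separation from rPIE}

Let $Q$ be flat-top. Then $u=0$ on $S$ and $u=\alpha$ off $S$. Hence rPIE does not depend on $\alpha$ and coincides with the method $B=I$.

For MAGPIE we have $u_U=\alpha\hat u_U$, where $\hat u_U$ does not depend on $\alpha$ and is positive exactly when $U\not\subseteq S$. By~\eqref{eq:recursion}, $(Bg)(x)=g(x)$ on $S$. For $U\not\subseteq S$ the same recursion gives
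\[
\Delta_U=\Delta_{U^+}+\alpha^{-1}g_U/\hat u_U+O\big(\alpha^{-2}\|g\|+\alpha^{-1}|\Delta_{U^+}|\big).
\]
Thus~\eqref{eq:expansion} holds with $\epsilon=1/\alpha$ and
\begin{equation}\label{eq:K}
K_{xy}=\sum_{U\ni x,y}\ \frac1{\hat u_U}\prod_{\{y\}\subsetneq U'\subseteq U}\frac{c_{U'}}4
\qquad(x\notin S,\ y\in S),
\end{equation}
where $U$ and $U'$ range over dyadic blocks and all other entries are zero. So MAGPIE differs from rPIE only by extending each correction to the unlit pixels of the window. This is enough to create a drift.

\begin{proposition}[Nonvanishing tilt]\label{prop:generic}
For almost every flat-top probe $Q$ and almost every periodic $z^\#$, the pair $(Q,z^\#)$ is regular, and both components of $b(K)$ are nonzero for the matrix~\eqref{eq:K}.
\end{proposition}

By analyticity, it is enough to examine one object. In Appendix~\ref{app:generic} we use a comb with one point per scan step. For this object most phases of the probe drop out of the diffraction patterns but still enter the weights $c_U$, so we can vary those weights freely.

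\begin{theorem}[Quadratic separation]\label{thm:main}
For almost every flat-top probe $Q$ and almost every periodic $z^\#$, there are $\alpha_0,\delta,c,C>0$ with the following property. Let $\alpha_0\le\alpha\le\sqrt N$ and $\|z^*-z^\#\|_\infty\le\delta$. Then MAGPIE with regularization constant $\alpha$ satisfies
\[
c\sqrt N\le\tau_N(\tol)\le C\big(\alpha\sqrt N+\alpha^2\log(1/\tol)\big),
\]
whereas rPIE, with any regularization constant, satisfies
\[
cN\log(1/\tol)\le\tau_N(\tol)\le CN\log(1/\tol).
\]
\end{theorem}

\begin{proof}
Almost every $z^\#$ has no zeros. The upper bound for MAGPIE follows from Proposition~\ref{prop:generic} and Theorem~\ref{thm:drift}. The other bounds are Propositions~\ref{prop:diffusive} and~\ref{prop:speed}, which apply once $\alpha_0$, and hence $N$, is large.
\end{proof}

A sweep of either method costs $\Theta(N)$ operations. At fixed $\alpha$ and $\tol$, the total work thus drops from $\Theta(N^2)$ to $\Theta(N^{3/2})$. By Proposition~\ref{prop:speed}, no other linear cycle inside a scanning region can lower this exponent.

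\subsection{Consequences for the PIE family}

When the intensity of the probe is not uniform, rPIE has a drift of its own. With $\epsilon=1-\alpha$, it satisfies~\eqref{eq:expansion} for $K=\diag(1-|Q|^2)$. Below, ``almost every probe'' refers to Lebesgue measure on $\CC^S$ before normalization.

\begin{theorem}[rPIE versus ePIE]\label{thm:rpie}
For almost every probe $Q$ and almost every periodic $z^\#$, there are $\epsilon_0,\delta,c,C>0$ with the following property. Let $N^{-1/2}\le\epsilon\le\epsilon_0$ and $\|z^*-z^\#\|_\infty\le\delta$. Then rPIE with $\alpha=1-\epsilon$ satisfies
\[
c\sqrt N\le\tau_N(\tol)\le C\big(\epsilon^{-1}\sqrt N+\epsilon^{-2}\log(1/\tol)\big),
\]
whereas ePIE satisfies $\tau_N(\tol)\ge cN\log(1/\tol)$.
\end{theorem}

One can also put the drift in by hand. This removes periodicity, genericity and randomness from the hypotheses.

\begin{theorem}[Tilted regularization]\label{thm:design}
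For every $\kappa>0$ there are $\epsilon_0,c,C>0$ with the following property. For any probe, any $\kappa$-nondegenerate object and $0<\epsilon\le\epsilon_0$, the PIE update with
\begin{equation}\label{eq:utilt}
u(x)=\exp\big(\epsilon(x_1+x_2)\big)-|Q(x)|^2,\qquad x\in W,
\end{equation}
satisfies~\eqref{eq:rate} without the expectation, for every choice of the orders of the sweeps.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:pie}.

\section{Conclusion}

A hierarchy confined to one scanning region can reduce the sweep count from order $N$ to order $\sqrt N$, and under shuffling it can do no better. MAGPIE achieves this through a drift created by its probe-dependent weights.

Our results assume a known probe and noiseless data, and they are local. The bound~\eqref{eq:rate} does not exclude transient growth, and the neighborhood in Corollary~\ref{cor:nonlinear} depends on $N$. Theorem~\ref{thm:main} needs a large $\alpha$, with a threshold that we have not made explicit. The experiments in~\cite{MAGPIE} use small $\alpha$, a zone-plate probe and few scans, so we do not claim that drift explains them. Two problems remain open: to treat preconditioners far from the identity, and to determine what the drift costs in sensitivity to noise.

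\appendix

\section{Notational convention}

Constants may depend on $m$, $\kappa$, $p$, $z^\#$, $b$, $\chi$, $K$ and the remainder in~\eqref{eq:expansion}. Except in Theorem~\ref{thm:design}, they may also depend on $Q$. They never depend on $n$, $\epsilon$, $\delta$ or the order of a sweep. A constant $C_q$ may in addition depend on an integer $q$.

For $b\in\R^2$ and $0\le\epsilon\le1$ we put
\[
\omega_k=\exp(\epsilon s\,b\cdot k),\qquad
\|r\|_\omega^2=\sum_{k\in\Lambda}\omega_k\|r_k\|^2,\qquad
\mathcal E(\phi)=\sum_{|k-l|=1}\omega_k(\phi_k-\phi_l)^2 .
\]
The set $\partial_q$ consists of the $k\in\Lambda$ within distance $q$ of $\Z^2\setminus\Lambda$. The coordinate vectors of $\Z^2$ are $\mathbf 1_1$ and $\mathbf 1_2$. We write $l\prec k$ if $l$ is visited before $k$. We often use that each window meets a bounded number of others, and that $\omega_k/\omega_l=1+O(C_q\epsilon)$ for $|k-l|\le q$.

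\section{Useful Lemmas}

\begin{lemma}\label{lem:local}
Assume~\eqref{eq:H}. For $e\in\CC^\Omega$ let $r_k=A_kP_ke$, and let $\phi_k\in\R$ minimize $\|P_ke-\phi_kv_k\|_{\ell^2(S)}$. Then
\begin{equation}\label{eq:local}
\sum_k\omega_k\Big(\sum_{|l-k|\le q}(\phi_l-\phi_k)^2+\sum_{|x-sk|\le q}|e(x)-\phi_kv(x)|^2\Big)\le C_q\|r\|_\omega^2 ,
\end{equation}
with $l\in\Lambda$ and $x\in\Omega$. Consequently, for every $t\in\R$,
\begin{equation}\label{eq:compare}
c\|\phi-t\|_\omega^2\le\sum_{x\in\Omega}\exp(\epsilon b\cdot x)|e(x)-tv(x)|^2\le C\big(\|r\|_\omega^2+\|\phi-t\|_\omega^2\big).
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:H}, $|e-\phi_kv|\le\|r_k\|/\kappa$ on $S+sk$. Evaluating at a common pixel gives $|\phi_k-\phi_l|\le\kappa^{-2}(\|r_k\|+\|r_l\|)$ for $|k-l|=1$. Every pixel of $\Omega$ lies in an aperture, so chaining these bounds along paths of length at most $C_q$ proves~\eqref{eq:local}. The right inequality in~\eqref{eq:compare} follows. The left one holds because $(\phi_k-t)v_k$ is an orthogonal projection of $P_k(e-tv)$ in $\ell^2(S)$.
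\end{proof}

\begin{lemma}\label{lem:poincare}
Let $b_1b_2\ne0$ and $\epsilon>0$. Then $\min_t\|\phi-t\|_\omega^2\le C\epsilon^{-2}\mathcal E(\phi)$. If $n\ge1/\epsilon$, then also
\[
\sum_{k\in\partial_q}\omega_k\phi_k^2\le C_q\big(\epsilon\|\phi\|_\omega^2+\epsilon^{-1}\mathcal E(\phi)\big).
\]
\end{lemma}

\begin{proof}
In one dimension, after a reflection, the weights are proportional to $\rho^{2j}$ with $\rho=\exp(-\epsilon s|b_i|/2)$. We have
\[
\rho^j|\phi_j-\phi_0|\le\sum_{l<j}\rho^{j-l}\cdot\rho^l|\phi_{l+1}-\phi_l| .
\]
Young's convolution inequality gives the Poincar\'e constant $(1-\rho)^{-2}\le C\epsilon^{-2}$. The normalized weight $\omega$ is a product measure. The variance under a product measure is at most the sum of the expected conditional variances, and this proves the first claim.

For the second, let $k$ be within distance $q$ of a side of $\Lambda$, and consider the line through $k$ perpendicular to that side. For $l$ on this line, $\phi_k^2$ is at most $2\phi_l^2$ plus $2|k-l|$ times the sum of the squared increments between $k$ and $l$. Average over the $\lceil1/\epsilon\rceil$ sites $l$ nearest to the side. The weights involved agree up to a factor $C_q$. Summing over $k$ gives the claim.
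\end{proof}

The next lemma uses the classical Gauss--Seidel form of a Kaczmarz sweep~\cite{BE,OZ}.

\begin{lemma}\label{lem:sweep}
Fix an order. Let $e^{[k]}$ be the iterate of~\eqref{eq:linear} just before $k$ is visited, and put $r_k=A_kP_ke$ and $\hat r_k=A_kP_ke^{[k]}$. Define $(L_B)_{kl}=A_kP_kP_l^\top BA_l^\top$ for $l\prec k$ and zero otherwise, and write $L=L_I$.
\begin{enumerate}
\item We have $(I+L_B)\hat r=r$, and $\langle f,(I+L)f\rangle\ge\frac12\|f\|^2$ for all $f$.
\item For a uniformly random order, $\E(I+L)^{-1}=\Gamma$. The $j$-th term of~\eqref{eq:Gamma} is symmetric, has range at most $Cj$, and has norm at most $C^j/(j+1)!$ both for $\|\cdot\|_\omega$ and for the maximum norm.
\item $\Gamma^\#$ is symmetric and positive definite on $p$-periodic sequences.
\end{enumerate}
\end{lemma}

\begin{proof}
The identity follows from $e^{[k]}=e-\sum_{l\prec k}P_l^\top BA_l^\top\hat r_l$. The matrix $L+L^\top$ is $G$ with its diagonal blocks removed. Since $G\succeq0$ and $G_{kk}\preceq I$, we get $L+L^\top\succeq-I$. This proves the first part.

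The matrix $L$ is nilpotent, so $(I+L)^{-1}=\sum_j(-L)^j$. Distinct indices satisfy $k_j\prec\dots\prec k_0$ with probability $1/(j+1)!$, which gives~\eqref{eq:Gamma}. Reversing a chain transposes its product. At most $C^j$ chains with nonzero product start at a given index, and $\omega$ changes by at most a factor $C^j$ along each. This proves the second part.

Finally, put $f'=(I+L)^{-1}f$. Then $\langle f,f'\rangle\ge\frac12\|f'\|^2\ge c\|f\|^2$, so $\Gamma\succeq cI$. Apply this with $z^*=z^\#$ to the restriction of a periodic sequence, divide by $N$, and let $n\to\infty$. The boundary effects vanish by the second part. Symmetry on periodic sequences follows from the symmetry and periodicity of the kernel.
\end{proof}

\section{Proof for Propositions~\ref{prop:diffusive} and~\ref{prop:speed}}\label{app:lower}

In this appendix $\omega\equiv1$.

\begin{proof}[Proof of Proposition~\ref{prop:diffusive}]
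For $B=I$, the visit to $k$ lowers $\|e\|^2$ by at least $\|\hat r_k\|^2$. A sweep therefore lowers it by at least $\|\hat r\|^2\ge c\|r\|^2$. Lemma~\ref{lem:local} and the ordinary Poincar\'e inequality on $\Lambda$ give $[e]^2\le CN\|r\|^2$. Since every update fixes $v$, we may take $e\perp v$. So each sweep multiplies $[e]^2$ by at most $1-c/N$, which proves the upper bound.

Now let $B=\gamma I$ and write $\mathcal Ae=(A_kP_ke)_k$. The expected sweep operator is
\[
\overline T=I-\gamma\mathcal A^\top\Gamma_\gamma\mathcal A,
\]
where $\Gamma_\gamma$ is~\eqref{eq:Gamma} with $\gamma G$ in place of $G$. Thus $\overline T$ is symmetric, $\overline Tv=v$, and $\|\Gamma_\gamma\|\le C$. Choose $t$ so that $e=(x_1-t)v$ is orthogonal to $v$. Then $\|e\|^2\ge cN^2$, while $A_kv_k=0$ gives $\|\mathcal Ae\|^2\le CN$. Hence $\overline T$ has an eigenvector $e^{(0)}\perp v$ with eigenvalue at least $1-C/N$. The sweeps are independent, so Jensen's inequality gives $\E[e^{(j)}]^2\ge(1-C/N)^{2j}[e^{(0)}]^2$.
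\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
Let $e^{(0)}=v$ on the left half of $\Omega$ and $e^{(0)}=-v$ on the right half. If $w_\pm$ are the sums of $|v|^2$ over the two halves, then $[e^{(0)}]^2=4w_+w_-/(w_++w_-)$. Choose $\theta>0$ so small that the pixels within distance $\theta n$ of the midline carry at most half of each sum. As long as no other pixel has changed, $[e]^2\ge\frac12[e^{(0)}]^2$.

Call a visit \emph{active} if its residual is nonzero. The first active visit to $k$ requires either that its aperture meets both halves, or that an overlapping window had an earlier active visit. Suppose that a pixel outside the strip changes within $t$ sweeps. Tracing first active visits backwards, we find $d\ge cn$ distinct windows, each overlapping the next and the first meeting the midline, that are visited in this order. The length $d$ can be fixed in advance.

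There are at most $CnC^d$ such chains. Splitting a chain among the $t$ sweeps shows that it is visited in order with probability at most
\[
\sum_{d_1+\dots+d_t=d}\ \prod_{j}\frac1{d_j!}=\frac{t^d}{d!}\le(3t/d)^d .
\]
For $t\le c'n$ with $c'$ small and $n$ large, the total probability is at most $\frac14$. Then $\E[e^{(t)}]^2\ge\frac38[e^{(0)}]^2>\tol^2[e^{(0)}]^2$.
\end{proof}

\section{Proof for Proposition~\ref{prop:tilt}}\label{app:tilt}

\begin{proof}
Let $f=(b\cdot x)v^\#+\chi$ satisfy $A_k^\#P_kf=0$ for all $k$. By regularity, $f=t_kv^\#$ on $S+sk$, and neighboring $t_k$ are equal. So $f=tv^\#$ on $\Z^2$. Then $(b\cdot x)v^\#$ is periodic, which forces $b=0$ and $\chi=tv^\#$.

Add to~\eqref{eq:cell} the square of $\langle\chi,v^\#\rangle$, taken over one period. This does not affect the minimizing $b$. By Lemma~\ref{lem:sweep} and the previous paragraph, the new quadratic function has a positive definite Hessian. Uniqueness and linearity follow. For $K=\diag(\beta\cdot x+t)$, the choice $(b,\chi)=(-\beta,0)$ gives $y=0$.

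The maps $A_k^\#$ are real-analytic wherever no Fourier coefficient vanishes. By the factorial bound in Lemma~\ref{lem:sweep}, the action of $\Gamma^\#$ on periodic sequences is an entire function of their entries. Cramer's rule gives the last statement.
\end{proof}

\section{Proof for Theorem~\ref{thm:drift} and Corollary~\ref{cor:nonlinear}}\label{app:drift}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
Fix a minimizer $(b,\chi)$ of~\eqref{eq:cell} and its sequence $y$. We take $\delta$ small enough that~\eqref{eq:H} holds and $A_k=A_k^\#+O(\delta)$.

\medskip\noindent\textbf{Step 1: the weighted norm.}
Since $v^\#$ has no zeros, there is a periodic family of symmetric real-linear maps $Z(x)$ on $\CC$ with $Z(x)v^\#(x)=\chi(x)$. Define
\[
M(x)=\exp(\epsilon b\cdot x)\big(I+\epsilon Z(x)\big),\qquad
\|e\|_M^2=\langle e,Me\rangle,\qquad
V(e)=\min_t\|e-tv\|_M^2 .
\]
For small $\epsilon$, the operator $M$ is positive definite, with condition number at most $C\exp(C\epsilon n)$. It therefore suffices to show that one sweep $e\mapsto e^+$ satisfies
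\begin{equation}\label{eq:lyapunov}
\E V(e^+)\le(1-c\epsilon^2)V(e).
\end{equation}
A sweep fixes $v$, so we may assume that $V(e)=\|e\|_M^2$. Let $r$ and $\phi$ be as in Lemma~\ref{lem:local}. They do not depend on the order of the sweep. Lemmas~\ref{lem:local} and~\ref{lem:poincare} give
\begin{equation}\label{eq:gap}
c\|\phi\|_\omega^2\le V(e)\le C\epsilon^{-2}\|r\|_\omega^2 .
\end{equation}

\medskip\noindent\textbf{Step 2: the residuals.}
Conjugation by $\diag(\omega^{1/2})$ changes $L$ by $O(\epsilon)$ in operator norm, and $L_B-L=O(\epsilon)$. By Lemma~\ref{lem:sweep}, for small $\epsilon$ both $I+L$ and $I+L_B$ have inverses of $\omega$-norm at most $3$. Hence, for every order,
\begin{equation}\label{eq:residuals}
c\|r\|_\omega\le\|\hat r\|_\omega\le3\|r\|_\omega,\qquad
\|\hat r-(I+L)^{-1}r\|_\omega\le C\epsilon\|r\|_\omega .
\end{equation}
Write $P_ke^{[k]}=\phi_kv_k+\xi_k$. The difference $P_k(e^{[k]}-e)$ is a sum of corrections from windows that overlap window $k$. So~\eqref{eq:local} and~\eqref{eq:residuals} give $\|\xi\|_\omega\le C\|r\|_\omega$.

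\medskip\noindent\textbf{Step 3: the energy balance.}
On window $k$ we have
\[
P_kM=\omega_k\big(I+\epsilon Y_k+O(\epsilon^2)\big)P_k,\qquad Y_k(x)=b\cdot x+Z(x+sk)\quad(x\in W).
\]
Put $h_k=A_k^\top\hat r_k$, so that $\|h_k\|\le\|\hat r_k\|$ and $\langle P_ke^{[k]},h_k\rangle=\|\hat r_k\|^2$. The visit to $k$ changes $\|\cdot\|_M^2$ by
\[
-2\langle P_kMe^{[k]},Bh_k\rangle+\|P_k^\top Bh_k\|_M^2 .
\]
With $\tilde y_k=A_k(Y_k+K^\top)v_k$, this is at most
\[
\omega_k\Big(-\|\hat r_k\|^2-2\epsilon\phi_k\langle\tilde y_k,\hat r_k\rangle
+C\epsilon\big(\|\hat r_k\|^2+\|\xi_k\|^2\big)+C\epsilon^2|\phi_k|\,\|\hat r_k\|\Big).
\]
Summing over $k$ and using~\eqref{eq:gap} and Step~2, we obtain a constant $c_0>0$ with
\begin{equation}\label{eq:balance}
V(e^+)\le V(e)-(c_0-C\epsilon)\|r\|_\omega^2-2\epsilon X,\qquad
X=\sum_k\zeta_k\langle\tilde y_k,\hat r_k\rangle,\qquad \zeta_k=\omega_k\phi_k .
\end{equation}
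The $\tilde y_k$ are uniformly bounded. If window $k$ lies inside $\Omega$, then $\tilde y_k=y_k+O(\delta)$, because $A_k^\#P_kv^\#=0$.

\medskip\noindent\textbf{Step 4: averaging over the order.}
From~\eqref{eq:gap}, \eqref{eq:local} and Lemma~\ref{lem:poincare} we get
\begin{align}
\sum_k\omega_k^{-1}\zeta_k^2&\le C\epsilon^{-2}\|r\|_\omega^2,\label{eq:za}\\
\sum_{|k-l|\le q}\omega_k^{-1}(\zeta_k-\zeta_l)^2&\le C_q\|r\|_\omega^2,\label{eq:zb}\\
\sum_{k\in\partial_q}\omega_k^{-1}\zeta_k^2&\le C_q\epsilon^{-1}\|r\|_\omega^2.\label{eq:zc}
\end{align}
For~\eqref{eq:zb} we used $|\zeta_k-\zeta_l|\le C_q\omega_k(|\phi_k-\phi_l|+\epsilon|\phi_k|)$.

Let $\Gamma_q$ be the sum of the terms $j\le q$ in~\eqref{eq:Gamma}. The remainder has norm at most $\eta_q=\sum_{j>q}C^j/(j+1)!$, which tends to zero. We write $\approx$ for equality up to an error of at most
\begin{equation}\label{eq:negligible}
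\big(C(\eta_q+\delta)\epsilon^{-1}+C_q\epsilon^{-1/2}\big)\|r\|_\omega^2 .
\end{equation}
Put $J=\Gamma^\#y$ and $e^\#=e\,z^\#/z^*$, entrywise. We claim that
\begin{equation}\label{eq:chain}
\begin{aligned}
\E X&\approx\sum_k\zeta_k\langle\tilde y_k,(\Gamma_qr)_k\rangle
\approx\sum_l\zeta_l\langle(\Gamma_q\tilde y)_l,r_l\rangle\\
&\approx\sum_l\zeta_l\langle J_l,r_l\rangle
\approx\sum_l\zeta_l\langle J_l,A_l^\#P_le^\#\rangle .
\end{aligned}
\end{equation}
Each of the four steps is an application of the Cauchy--Schwarz inequality.
\begin{itemize}
\item The first uses~\eqref{eq:residuals}, the identity $\E(I+L)^{-1}=\Gamma$, and~\eqref{eq:za}.
\item The second replaces $\zeta_k$ by $\zeta_l$ in a double sum of range $Cq$. It uses~\eqref{eq:zb} and the symmetry of $\Gamma_q$.
\item For the third, note that $(\Gamma_q\tilde y)_l=J_l+O(\eta_q+\delta)$ outside a boundary layer of width $C_q$. The implied constant does not depend on $q$, because a product of $j$ blocks $G_{kl}$ changes by $O(j\delta)$ when $z^*$ is replaced by $z^\#$. We use~\eqref{eq:za} outside the layer and~\eqref{eq:zc} inside it.
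\item For the fourth, note that $r_l=A_lP_l(e-\phi_lv)$ and $A_l^\#P_le^\#=A_l^\#P_l\big((e-\phi_lv)z^\#/z^*\big)$. By~\eqref{eq:H}, these differ by at most $C\delta\|r_l\|$. Now use~\eqref{eq:za}.
\end{itemize}

\medskip\noindent\textbf{Step 5: cancellation.}
For $f:\Z^2\to\CC$ define
\[
\lambda(f)=\sum_{l\in\Pi}\langle J_l,A_l^\#P_lf\rangle .
\]
The normal equations of~\eqref{eq:cell} say that $\lambda$ vanishes on all periodic $f$, and on $x_1v^\#$ and $x_2v^\#$. For $j\in\Z^2$ let $(\sigma^jf)(x)=f(x+psj)$.

The functional $\lambda$ has finitely many nonzero coefficients, and they sum to zero on each residue class modulo $ps$. So $\lambda(f)$ is a combination of differences $f(x)-f(x')$ with $x\equiv x'$. Telescoping these differences gives finitely supported real-linear functionals $\lambda_1,\lambda_2$ with
\[
\lambda(f)=\sum_{i=1}^2\lambda_i\big(\sigma^{\mathbf 1_i}f-f\big).
\]
Taking $f=x_iv^\#$ shows that $\lambda_i(v^\#)=0$.

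Let $\mathcal J$ be the rectangle of those $j$ for which $pj\in\Lambda\setminus\partial_{q_0}$. Here $q_0$ is a constant so large that all expressions below involve only sites of $\Lambda$ and pixels of $\Omega$. For $j$ in or adjacent to $\mathcal J$, put
\[
\mu_i(j)=\lambda_i(\sigma^je^\#)=\lambda_i\big(\sigma^j(e^\#-\phi_{pj}v^\#)\big).
\]
By~\eqref{eq:local}, $\sum_j\omega_{pj}\,\mu_i(j)^2\le C\|r\|_\omega^2$.

In the last sum of~\eqref{eq:chain}, keep only the cells $pj+\Pi$ with $j\in\mathcal J$, and replace $\zeta_l$ by $\zeta_{pj}$ on each cell. By~\eqref{eq:zc} and~\eqref{eq:zb},
\[
\E X\approx\sum_{j\in\mathcal J}\zeta_{pj}\,\lambda(\sigma^je^\#)
=\sum_{i=1}^2\sum_{j\in\mathcal J}\zeta_{pj}\big(\mu_i(j+\mathbf 1_i)-\mu_i(j)\big).
\]
Now sum by parts. The interior terms pair $\mu_i$ with differences of $\zeta$, and total $O(\|r\|_\omega^2)$ by~\eqref{eq:zb}. The boundary terms total $O(\epsilon^{-1/2}\|r\|_\omega^2)$ by~\eqref{eq:zc}. Hence $|\E X|$ is bounded by~\eqref{eq:negligible}.

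Inserting this in~\eqref{eq:balance} gives
\[
\E V(e^+)\le V(e)-\big(c_0-C(\eta_q+\delta)-C_q\epsilon^{1/2}\big)\|r\|_\omega^2 .
\]
Choose first $q$ and $\delta$, and then $\epsilon_0$, so that the bracket is at least $c_0/2$. Together with~\eqref{eq:gap}, this proves~\eqref{eq:lyapunov}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nonlinear}]
Near the circle of solutions, write $z=\exp(\ii\vartheta)(z^*+e)$ with $e\perp v$, so that $\|e\|=\dist(z)$. The finitely many sweep maps are smooth there and commute with global phases. Modulo $v$, each acts on $e$ as its linearization plus $O(\|e\|^2)$, with a constant that may depend on $N$. By~\eqref{eq:lyapunov}, there is $\nu>0$ such that $\E V(e^+)\le\rho V(e)$ whenever $V(e)\le\nu$, where $\rho=1-c\epsilon^2/2$.

Thus $\rho^{-j}V(e^{(j)})$, stopped when $V$ first exceeds $\nu$, is a nonnegative supermartingale. By the maximal inequality, it stays at most $V(e^{(0)})/\eta$ with probability at least $1-\eta$. If $V(e^{(0)})\le\eta\nu$, it is never stopped on this event. Comparing $V(e)$ with $\|e\|^2$ gives the claim.
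\end{proof}

\section{Proof for Proposition~\ref{prop:generic}}\label{app:generic}

\begin{proof}
Let $x^\circ$ be the corner of $S$ with the smallest coordinates. Let $z^\circ$ be the indicator function of the lattice $\mathcal L=x^\circ+s\Z^2$, and put $S^\circ=S\cap\mathcal L$. This is a $(q+1)\times(q+1)$ array, with $q\ge1$ because $s<a$.

\medskip\noindent\textbf{Step 1: regularity.}
Put $\psi=Q\odot P_kz^\#$. If $\F\psi$ has no zeros, then $A_k^\#$ has the same kernel as $\xi\mapsto\re\big(\overline{\F\psi}\odot\F(Q\odot\xi)\big)$. Hence each condition in the definition of regularity says that some real polynomial in $(Q,z^\#)$ is nonzero. For the kernel condition, this polynomial is a sum of squared minors.

We show that each condition holds at $z^\circ$ for some flat-top probe. It then holds for almost every flat-top probe. The overlap condition is clear, and no entry of $\F\psi$ vanishes identically in $Q$.

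For the kernel we use polynomial factorization, as in~\cite{Hayes}. Identify vectors on $S$ with polynomials in $X,Y$, with $x^\circ$ as the origin. Let $\tilde f$ be obtained from $f$ by conjugating the coefficients and inverting the variables. Take $Q=-1$ at $x^\circ$ and $Q=1$ on the rest of $S$, so that
\[
\psi=\sum_{i,j=0}^qX^{si}Y^{sj}-2,\qquad
\psi-(XY)^{sq}\tilde\psi=2\big((XY)^{sq}-1\big).
\]
A common irreducible factor of $\psi$ and $\tilde\psi$ in the ring of Laurent polynomials would have the form $XY-\rho$ with $\rho\neq0$. But $\psi(X,\rho/X)$ contains the term $X^{sq}$ and is not zero. So $\psi$ and $\tilde\psi$ are coprime.

Let $f=Q\odot\xi$ with $\xi$ in the kernel. Then $\tilde\psi f+\psi\tilde f$ vanishes at all pairs of $m$-th roots of unity. Its exponents lie in $[1-a,a-1]$ and $2a-1\le m$, so it is the zero polynomial. By coprimality, $f=h\psi$ for a Laurent polynomial $h$ with $\tilde h=-h$. Since $\psi$ has a nonzero constant term and $f$ is a polynomial, $h$ has no negative exponents. Then $\tilde h=-h$ makes $h$ an imaginary constant, and the kernel has dimension one.

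Thus $(Q,z^\circ)$ is regular for almost every flat-top $Q$. Whether it is regular depends only on $Q|_{S^\circ}$. In Steps~2 and~3 we fix such a restriction and vary the remaining phases.

\medskip\noindent\textbf{Step 2: the least-squares problem splits.}
Shift the frequency by $(m/s)j$, with $j\in\Z^2$. This multiplies the contribution of pixel $x$ to $\exp(-\ii\theta_k)\odot\F(Q\odot\xi)$ by $\exp(-2\pi\ii\,j\cdot(x-x^\circ)/s)$. Hence $A_k^\#$ maps vectors supported on $\mathcal L$ to $(m/s)$-periodic vectors. It maps vectors supported off $\mathcal L$ to the orthogonal complement of these.

The scan shifts preserve $\mathcal L$. So all $G_{kl}$, and therefore $\Gamma^\#$, are block diagonal for this splitting, and~\eqref{eq:cell} is a sum of two independent problems. Since $v^\#=\ii z^\circ$ is supported on $\mathcal L$, the unknown $b$ occurs only in the problem on $\mathcal L$. Moreover, for every $k$,
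\[
K^\top P_kv^\#=\ii h,\qquad h(y)=\sum_{x\in\mathcal L\cap W}K_{xy} .
\]
It follows that, for $i=1,2$ and every real matrix $K$,
\begin{equation}\label{eq:beta}
b_i(K)=\sum_{y\in S^\circ}\beta_i(y)h(y),
\end{equation}
where the real coefficients $\beta_i(y)$ depend only on $Q|_{S^\circ}$. They are not all zero, since $b_i(\diag(x_i))=-1$.

\medskip\noindent\textbf{Step 3: varying the transfer weights.}
Let $\nu_U$ be the number of points of $\mathcal L\setminus S$ in the block $U$. For the matrix~\eqref{eq:K},
\[
h(y)=\sum_{U\ni y,\ \nu_U>0}\ \frac{\nu_U}{\hat u_U}\prod_{\{y\}\subsetneq U'\subseteq U}\frac{c_{U'}}4 .
\]
We have $\nu_W>0$, because $a\le m/2$ and $s$ divides $m/2$.

Each bin of $S$ contains at most one point of $S^\circ$, and so has at least three free phases. Sums of three unit complex numbers fill the disc of radius $3$. We can therefore make the sum of $Q$ over each bin of $S$ equal to any prescribed $t\in(0,1]$. That bin then has $c_U=t^2/16$.

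With such a choice all $Q_U$ above the pixel level are nonnegative. So $c_U\in[\frac14,1]$ for every block of side at least $4$. A block $U\not\subseteq S$ of side at least $2$ contains an unlit bin, where $\hat u=1$, and hence $c\le\hat u_U\le1$. If $t_y$ is the sum prescribed for the bin of $y$, we conclude that
\[
ct_y^2\le h(y)\le Ct_y^2\qquad(y\in S^\circ),
\]
with constants that depend only on $m$.

Pick $y$ with $\beta_i(y)\ne0$. Set $t_y=1$ and take the other sums small. Then~\eqref{eq:beta} is nonzero. It is a rational function of the real and imaginary parts of the free entries of $Q$, which range over a torus. So it is nonzero for almost every choice of them.

\medskip\noindent\textbf{Step 4: generic objects.}
By Fubini's theorem, for almost every flat-top $Q$ the pair $(Q,z^\circ)$ is regular and has $b_1b_2\ne0$. Fix such a $Q$. The periodic objects with no vanishing Fourier coefficient form the complement of finitely many complex hyperplanes. This set is connected and contains $z^\circ$. The regularity polynomials and the numerators of $b_1$ and $b_2$ in Proposition~\ref{prop:tilt} are analytic on it and nonzero at $z^\circ$. They are therefore nonzero almost everywhere.
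\end{proof}

\section{Proof for Theorems~\ref{thm:rpie} and~\ref{thm:design}}\label{app:pie}

\begin{proof}[Proof of Theorem~\ref{thm:rpie}]
By Theorem~\ref{thm:drift} and Propositions~\ref{prop:diffusive} and~\ref{prop:speed}, it suffices to show that almost every pair is regular and has $b_i(\diag(1-|Q|^2))\ne0$ for $i=1,2$. By Proposition~\ref{prop:generic}, almost every $z^\#$ has no zeros and forms a regular pair with some flat-top probe $Q^0$. Fix such a $z^\#$. Since regularity is a polynomial condition, it then holds for almost every $Q$.

A global phase of the probe does not change $A_k^\#$. Up to such a phase and a null set, the normalized probes are covered by the polydiscs
\[
\mathcal Q_y=\{Q:\ Q(y)=1,\ |Q(x)|<1\text{ for }x\in S\setminus\{y\}\},\qquad y\in S .
\]
Removing the probes with a vanishing Fourier coefficient deletes finitely many complex affine hyperplanes from $\mathcal Q_y$ and leaves a connected set. By Proposition~\ref{prop:tilt}, we need only find one regular probe in $\mathcal Q_y$ with $b_i\ne0$.

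Normalize $Q^0(y)=1$. At $Q^0$, the linear functional $h\mapsto b_i(\diag h)$ is nonzero on the space $\{h\in\R^S:h(y)=0\}$, as $h=x_i-y_i$ shows. It is therefore nonzero at some $h$ in the open cone where $h>0$ off $y$. For small $t>0$, the probe $Q^t=Q^0\odot\sqrt{1-th}$ lies in $\mathcal Q_y$ and is regular. Its matrix $K$ equals $t\diag h$ on $S$, and the diagonal entries off $S$ do not affect $b$. By linearity and continuity, $b_i\ne0$ at $Q^t$ for small $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:design}]
Here $B=\diag\exp(-\epsilon(x_1+x_2))$, so $K=-\diag(x_1+x_2)$. Run Steps~1--3 of Appendix~\ref{app:drift} with $b=(1,1)$ and $Z=0$. These steps use only~\eqref{eq:H} and $\|A_k\|\le1$, and they hold for every order and every $n$. Now $Y_k+K^\top=0$, so $X=0$ in~\eqref{eq:balance}. With~\eqref{eq:gap}, this gives $V(e^+)\le(1-c\epsilon^2)V(e)$ for every sweep.
\end{proof}

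\end{document}
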